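# Decomposed Farkas Interpolants with Linear Loss and Finite Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Interpolation-based model checkers often obtain their lemmas from the Farkas coefficients of a Simplex refutation. Blicha, Hyvärinen, Kofroň and Sharygina showed how to split the resulting inequality into $n$ conjuncts with linearly independent coefficient vectors, where $n$ is the nullity of the transposed matrix of local coefficients. We show that their interpolants can be arbitrarily far from the strongest interpolant, and that their procedure admits infinite interpolation sequences. We give an algorithm that removes both defects and keeps the $n$ independent components. Its *loss*, a scale-invariant measure of the gap to quantifier elimination, is at most $(1+\varepsilon)n$. On some instances, every conjunction of $n$ inequalities has loss at least $n-2$. For a fixed system of $m$ inequalities with fixed local variables, every interpolation sequence ends after $(m/\varepsilon)^{O(n)}$ rounds, whatever the coefficients are. For procedures limited to $n$ conjuncts, an exponent linear in $n$ is necessary. Our bound on arithmetic operations exceeds theirs by a factor $O(\varepsilon^{-1}\log m)$.

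**Keywords** Craig interpolation · Linear real arithmetic · Quantifier elimination · Model checking

## 1 Introduction

Safety verification by IC3 [5] and related algorithms proceeds by generalizing from unsatisfiable queries. Given contradictory formulas $A$ and $B$, the model checker asks for a Craig interpolant: a consequence of $A$ over the shared variables that still contradicts $B$. The strongest interpolant is obtained by eliminating the local variables of $A$, but this can produce exponentially many inequalities. The *Farkas interpolant* [14,15] is a single inequality and costs almost nothing, but it may generalize poorly.

Blicha et al. [4] proposed an intermediate choice. Suppose $A$ has $m$ inequalities and $l$ local variables, and the linear combinations that cancel the local variables form a space of dimension $n$. Their main result is an algorithm that uses $O(m^2l)$ operations to write the Farkas coefficients as a sum of $n$ independent non-negative vectors from this space. The resulting *decomposed interpolant* implies the Farkas interpolant.

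This result does not say how close the interpolant is to the strongest one, or whether repeated queries against the same $A$ eventually stop producing new lemmas. We obtain guarantees of both kinds. Our contributions are:

1. An example with $n=3$ on which the algorithm of [4] has unbounded loss and does not converge.
2. An algorithm that returns $n$ independent components with loss at most $(1+\varepsilon)n$, using $O(m^2l\,\varepsilon^{-1}\log 2m)$ operations, for any rational $0<\varepsilon\le1$.
3. A proof that, for fixed $A$ and fixed local variables, this algorithm has only $(m/\varepsilon)^{O(n)}$ possible outputs, whose encoding length is bounded independently of $B$. This gives finite convergence with an unmodified Simplex solver.
4. Worst-case lower bounds for conjunctions of at most $n$ inequalities: loss $n-2$, and $m^{\Omega(n)}$ rounds on a family with $m\ge n^2$.

Sec. 2 presents the example and Sec. 3 discusses earlier work. Sec. 4 fixes notation. Sec. 5 defines loss and states the main theorem, which is proved in Sec. 6. Sec. 7 gives the lower bounds.

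## 2 Motivation

We start from Example 2 of [4]. The variable $z$ is local, and

$$A:\quad z+y_1\le0,\quad -z+y_2\le0,\quad z+y_3\le0,\quad -z+y_4\le0 .$$

For $t\ge1$, let $B_t$ be $y_1+ty_2+ty_3+y_4\ge1$. The Farkas coefficients of $A$ are $k=(1,t,t,1)$.

The algorithm of [4] computes the kernel basis $(1,1,0,0)$, $(-1,0,1,0)$, $(1,0,0,1)$. It removes the negative entry by adding $k$ to the second vector, and returns

$$I_t:\quad y_1+y_2\le0\ \wedge\ ty_2+(t+1)y_3+y_4\le0\ \wedge\ y_1+y_4\le0 .$$

The point $y^{(t)}=(0,0,1,-t-1)$ satisfies $I_s$ for every $s\le t$. It also satisfies $B_{t+2}$. Hence none of the queries $B_2,B_4,B_6,\dots$ is excluded by the interpolants learned before it, and learning never ends.

The same point shows that $I_t$ is weak. The system $A$ implies $t(y_2+y_3)\le0$, which is a sub-sum of the Farkas interpolant. The point $y^{(t)}$ violates this sub-sum by $t$, although its slack in the whole Farkas interpolant is only $1$.

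For all sufficiently large $t$, our algorithm returns

$$y_1+y_2\le0\ \wedge\ y_2+y_3\le0\ \wedge\ y_3+y_4\le0. \tag{1}$$

This formula contradicts every $B_t$.

## 3 Related work

The closest work is [4]. Earlier, Cimatti et al. [6] obtained conjunctions by omitting unnecessary additions from a proof, and Alt et al. [1] varied the strength of single-inequality interpolants. Asadi et al. [2] extended decomposition to tree interpolation. Rümmer [17] gives a recent survey. We know of no earlier bound on the gap between a decomposed interpolant and the strongest interpolant.

Finite convergence was studied by Schindler and Jovanović [19]. They showed that Farkas interpolation lacks it, and obtained it by using conflict resolution as the decision procedure. Our algorithm is a polynomial-time postprocessing of arbitrary Farkas coefficients.

Finiteness of the set of outputs, taken alone, follows from a classical fact. The Farkas vector is a sum of non-negative kernel vectors of minimal support, and there are finitely many of these up to scaling [16]. However, this can lose the other guarantees. For $t=1$ in Sec. 2, every such decomposition into independent vectors has two components instead of three, and its loss is infinite.

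Several of our tools come from elsewhere. The pivoting step computes a semi-optimal basis in the sense of Knuth [11], closely related to a barycentric spanner [3]. The geometry behind the loss bound is that a maximum-volume simplex in a $d$-dimensional convex body contains the body after dilation by $d+2$ [12,13]. Our lower bound on loss adapts the classical fact that a simplex is at Banach–Mazur distance at least $d$ from every centrally symmetric body; see [9]. Grouping coordinates by scale is inspired by layered interior-point methods [7,20], and replacing a vector by one of bounded encoding length is in the spirit of Frank and Tardos [8].

The main new step is the construction in Secs. 6.2 and 6.3. It selects $n$ independent components from a finite set while keeping both the loss bound and an exact decomposition of the given Farkas vector.

## 4 Preliminaries

*Linear systems.* We write the $A$-part of a conflict as

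$$Lz+Sy\le c .$$

It has $m$ rows, some of which may be strict. The vector $z$ contains the $l$ local variables and $y$ the shared ones. We assume $l\ge1$, adding a dummy variable if necessary. The division into local and shared variables is part of the input. It comes from the surrounding formulas, so a shared variable need not occur in the $B$-part of a particular conflict.

Put $M=L^{\mathsf T}$, $n=\dim\ker M$ and $r=m-n$. The Farkas coefficients of $A$ form a vector $k\in\ker M$. Rows with coefficient zero are deleted, so $k>0$. All data are rational. We write $w[j]$ for the $j$-th entry of a vector $w$ that already carries a subscript, and $\mathbf 1$ for the all-ones vector.

A set $F$ of $n$ indices is *free* if the other $r$ columns of $M$, the *pivots*, are independent. For $f\in F$, let $b_f$ be the unique kernel vector that is $1$ at $f$ and $0$ at the other free indices. These vectors form a basis of $\ker M$, and $k=\sum_{f\in F}k_fb_f$.

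*Decompositions.* A vector $w\ge0$ in $\ker M$ gives a consequence $w^{\mathsf T}Sy\le w^{\mathsf T}c$ of $A$, which is strict if $w$ is positive on a strict row. We call this inequality $I_w$. The Farkas interpolant is $I_k$. If $k=\sum_i\alpha_iw_i$ for such vectors $w_i$ and numbers $\alpha_i>0$, then $\bigwedge_i I_{w_i}$ implies $I_k$ and is an interpolant [4, Theorems 1 and 2]. The formula does not depend on the $\alpha_i$, so they need not be computed.

*Convergence.* Fix $A$ and an interpolation procedure. Following [19], an *interpolation sequence* is a sequence $B_1,B_2,\dots$ with the following properties: each $A\wedge B_i$ is unsatisfiable, the procedure returns $I_i$ for it, and $B_i\wedge\bigwedge_{j<i}I_j$ is satisfiable. The $I_i$ are then pairwise inequivalent. *Finite convergence* means that every such sequence is finite.

*Counting sign patterns.* We use the following standard fact.

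**Fact 1** *For linear forms $\ell_1,\dots,\ell_N$ on a space of dimension $n$, there are at most $(N+1)^n$ sets of the form $\{i:\ell_i(x)\ge0\}$.*

Indeed, any $n+1$ of the forms satisfy a relation $\sum\gamma_i\ell_i=0$ with some $\gamma_i<0$. No point has $\ell_i(x)\ge0$ for exactly those of them with $\gamma_i\ge0$. The family therefore has VC-dimension at most $n$, and Sauer's lemma [18] bounds its size by $\sum_{i\le n}\binom Ni\le(N+1)^n$.

## 5 Loss of Decomposed Interpolants

### 5.1 Distance from the Strongest Interpolant

Let $\sigma(y)=k^{\mathsf T}(c-Sy)$ be the slack of the Farkas interpolant. We ask how far $A$ must be relaxed, in units of this slack, before every model of an interpolant extends to a model of $A$.

**Definition 1 (loss)** For $p\in\mathbb R^m_{\ge0}$, let $A[p]$ be the system

$$k_j\,(Lz+Sy-c)_j\le p_j\,\sigma(y),\qquad j=1,\dots,m .$$

The *loss* of an interpolant $I$ is the infimum of $\sum_jp_j$ over all $p$ such that $I$ implies $\exists z.\,A[p]$. It is infinite if there is no such $p$.

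Loss is unchanged by rescaling $k$, or by rescaling a row of $A$ and compensating in $k$. For a non-strict system, $p=0$ works exactly when $I$ is the strongest interpolant $\exists z.\,A$.

Loss also compares a decomposition with all other decompositions of $k$, of any size. Suppose a decomposed interpolant $I$ has loss at most $\beta$, and let $w$ be any kernel vector with $0\le w\le k$. Summing the rows of $A[p]$ with weights $w_j/k_j$ shows that every model of $I$ violates $I_w$ by at most $\beta\sigma(y)$. In particular, $I_t$ in Sec. 2 has loss at least $t$.

The next lemma gives a geometric interpretation.

**Lemma 1** *Suppose $A$ is non-strict, $c=0$, and the rows of $(L\ S)$ are independent. Let $I$ imply $\exists z.\,A[p]$, and put $\beta=\sum_jp_j$. Then there is a vector $y^\circ$ with $\sigma(y^\circ)=\beta$ such that $y+\sigma(y)y^\circ$ satisfies $\exists z.\,A$ whenever $y$ satisfies $I$.*

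*Proof* Choose $(z^\circ,y^\circ)$ with $k_j(Lz^\circ+Sy^\circ)_j=-p_j$ for all $j$. Summing these equations gives $\sigma(y^\circ)=\beta$. If $(z,y)$ satisfies $A[p]$, then $(z,y)+\sigma(y)(z^\circ,y^\circ)$ satisfies $A$. ∎

Under these assumptions, on the hyperplane $\sigma=1$, the interpolant lies between the strongest interpolant and a copy of it dilated by $1+\beta$.

### 5.2 Main Result

**Theorem 1** *Let $k>0$ lie in $\ker M$, and let $0<\varepsilon\le1$ be rational. Algorithm 1 returns a basis of $\ker M$ consisting of $n$ non-negative vectors, with the following properties.*

1. *All coordinates of $k$ in this basis are positive. The basis therefore gives a decomposed interpolant of size $n$.*
2. *This interpolant has loss at most $(1+\varepsilon)n$.*
3. *For fixed $M$ and $\varepsilon$, at most $(2000\,mn^3/\varepsilon)^{3n}$ different bases are returned as $k$ varies. Their encoding length is polynomial in that of $M$ and $\varepsilon$.*
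4. *The algorithm uses $O(m^2l\,\varepsilon^{-1}\log 2m)$ arithmetic operations and comparisons, on numbers of polynomial encoding length.*

Part 1 is the guarantee of [4]. Taking $\varepsilon=1/n$ gives loss at most $n+1$, still in polynomial time.

**Corollary 1** *Fix $\varepsilon$, and interpolate linear conflicts by Algorithm 1, using any Farkas coefficients.*

*(a) Let $A$ be a system of $m$ inequalities with fixed local variables and nullity $n\ge1$. Every interpolation sequence of linear systems $B_i$ has length at most*

$$(m+1)^n(2000\,mn^3/\varepsilon)^{3n}.$$

*(b) Let $A$ be a quantifier-free formula over Boolean variables and linear inequalities. Suppose the refutations of $A\wedge B_i$ use only atoms of their input, and the conflict interpolants are combined by McMillan's propositional rules [6,14]. Then every interpolation sequence is finite.*

*Proof* (a) By Fact 1, applied to the forms $-k_j$, the non-negative kernel vectors have at most $(m+1)^n$ supports. Each support defines a subsystem with at most $m$ rows and nullity at most $n$. Apply part 3 to each subsystem.

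(b) Every interpolant is a Boolean combination of atoms of $A$ and conflict interpolants. The $A$-part of a conflict consists of literals over atoms of $A$. There are finitely many choices for this part, its ordering and its local variables. By part 3, only finitely many atoms ever occur, and they have finitely many inequivalent Boolean combinations. ∎

## 6 Finding Decompositions

As in [4], we make each basis vector $b_f$ non-negative by adding a multiple of a non-negative kernel vector. In [4] that vector is $k$ itself, so the output varies with $k$. We instead divide the indices into blocks and construct a separate direction $s_P$ for each block $P$. These directions depend on $k$ only through finitely many discrete choices.

> **Algorithm 1**
>
> **Input:** $M$, a vector $k>0$ with $Mk=0$, and $\varepsilon\in(0,1]$.
>
> 1. Put $\rho=1+\varepsilon/4$. Find a free set $F$ satisfying (2). Put $\delta=\varepsilon/(1000n^3)$.
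> 2. Form the graph (3). Its connected components are the *blocks*.
> 3. Compute the rounded weights $u_f$, $f\in F$, by (4).
> 4. Compute the directions $s_P$ by (6) and (7).
> 5. For each block $P$ and each $f\in P\cap F$, find the least $a_f\ge0$ for which $w_f:=u_fb_f+a_fs_P$ is non-negative.
>
> **Output:** $(w_f)_{f\in F}$.

All ties are broken by least index.

### 6.1 Choosing the Basis

The following lemma uses the exchange argument of [11].

**Lemma 2** *A free set $F$ with*

$$|b_f[j]|\,k_f\le\rho\,k_j\qquad\text{for all }f\in F\text{ and all }j \tag{2}$$

*can be found in $O(m^2l\,\varepsilon^{-1}\log 2m)$ operations.*

*Proof* Apply Gaussian elimination to $M\operatorname{diag}(k)$, one row at a time. In each non-zero row, pivot on an entry of largest absolute value and clear its column in the later rows. Discard zero rows. This takes $O(m^2l)$ operations and gives an $r\times m$ matrix $U$.

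The pivot submatrix of $U$ is triangular, and every entry of $U$ is at most the pivot of its row in absolute value. Hence every $r\times r$ minor of $U$ is at most $r!$ times the pivot minor in absolute value.

Now maintain the tableau obtained by multiplying $U$ by the inverse of its current pivot submatrix. Its entry for a pivot $j$ and a free index $f$ is $-b_f[j]k_f/k_j$. Whenever such an entry exceeds $\rho$ in absolute value, exchange $j$ and $f$. By Cramer's rule, the absolute value of the pivot minor grows by a factor greater than $\rho$.

There are therefore at most $\ln(r!)/\ln\rho=O(r\varepsilon^{-1}\log 2m)$ exchanges, each costing $O(rm)$ operations. At termination, (2) holds for pivots $j$. For free $j$ it is immediate. ∎

### 6.2 Rounding Within Blocks

Define a graph on $\{1,\dots,m\}$ by joining a pivot $j$ to a free index $f$ when

$$|b_f[j]|\,k_f\ge\delta\,k_j. \tag{3}$$

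Since $k_j=\sum_fk_fb_f[j]$ and $\delta\le1/n$, every pivot has a neighbour. Thus every block $P$ contains a free index. Call its least free index the *root*, and let $\tau_P$ be the entry of $k$ at the root.

Give the root the weight $u=1$. While a free index of $P$ has no weight, connectivity provides a pivot $j$ adjacent to both a weighted index $f$ and an unweighted index $g$. Select these triples by a breadth-first search, so that they depend only on the graph. Set

$$h=\frac{\delta^2}{2}\,u_f\,\frac{|b_f[j]|}{|b_g[j]|},\qquad N_g=\Big\lceil\frac{k_g}{\tau_Ph}\Big\rceil,\qquad u_g=N_gh. \tag{4}$$

**Lemma 3** *Each $N_g$ is an integer between $1$ and $5/\delta^3$, and*

$$k_f\le\tau_Pu_f\le(1+\delta)k_f\qquad\text{for all }f\in P\cap F. \tag{5}$$

*Proof* Inequality (5) holds at the root. Suppose it holds for $f$ in a step (4). By (2), (3) and $(1+\delta)\rho\le2$, both $\tau_Pu_f|b_f[j]|$ and $k_g|b_g[j]|$ lie in $[\delta k_j,2k_j]$. Consequently

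$$\delta^3/4\le\tau_Ph/k_g\le\delta .$$

The left inequality bounds $N_g$. The right one gives $k_g\le\tau_Pu_g\le k_g+\tau_Ph\le(1+\delta)k_g$. ∎

### 6.3 Ensuring Non-Negativity

From this point on, the algorithm does not read $k$. The scales $\tau_P$ appear only in the analysis.

For $j$ in a block $Q$, and for blocks $P\ne Q$, define

$$d_j=\sum_{g\in Q\cap F}u_gb_g[j],\qquad E_{QP}=\max_{j\in Q}\frac1{d_j}\sum_{g\in P\cap F}u_g|b_g[j]|. \tag{6}$$

Put $E_{PP}=0$. Thus $E$ is a square matrix indexed by the blocks, and it records how much one block can disturb another. Define

$$\Theta=(\mathrm{Id}-2E)^{-1},\qquad s_P=\sum_Q\Theta_{QP}\sum_{g\in Q\cap F}u_gb_g. \tag{7}$$

For a matrix $X$ indexed by the blocks, write $\hat X_{QP}=X_{QP}\,\tau_P/\tau_Q$. The map $X\mapsto\hat X$ is conjugation by a positive diagonal matrix.

**Lemma 4** *All $d_j$ are positive, $\Theta$ exists, and every entry of $\hat\Theta-\mathrm{Id}$ lies in $[0,5n\delta]$.*

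*Proof* For $j\in Q$,

$$\tau_Qd_j-k_j=\sum_{g\in Q\cap F}(\tau_Qu_g-k_g)\,b_g[j]-\sum_{g\in F\setminus Q}k_g\,b_g[j].$$

By (2) and (5), each term of the first sum has absolute value at most $\rho\delta k_j$. Each term of the second has absolute value at most $\delta k_j$: if $j$ is a pivot then it is not adjacent to $g$, and if $j$ is free then $b_g[j]=0$. Hence

$$\tau_Qd_j\ge(1-2n\delta)k_j>0. \tag{8}$$

The bound on the terms of the second sum, together with (5) and (8), also gives

$$0\le\hat E_{QP}\le|P\cap F|\,\frac{\delta(1+\delta)}{1-2n\delta}\le2\delta\,|P\cap F|.$$

So $2\hat E$ has row sums at most $4n\delta<1/5$. The series $\hat\Theta=\sum_{i\ge0}(2\hat E)^i$ converges. The matrix $\hat\Theta-\mathrm{Id}$ is non-negative, with row sums at most $4n\delta/(1-4n\delta)\le5n\delta$. ∎

**Lemma 5** *For every $f\in F$, the number $a_f$ exists and is at most $1+\varepsilon/2$.*

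*Proof* Let $f\in P$ and $j\in Q$. We have $\Theta=\mathrm{Id}+2E\Theta$, and $\Theta\ge\mathrm{Id}$ entrywise. By (6) and (7),

$$s_P[j]\ \ge\ d_j(\Theta-E\Theta)_{QP}\ =\ d_j(\mathrm{Id}+E\Theta)_{QP}\ \ge\ d_j(\mathrm{Id}+E)_{QP}.$$

If $Q\ne P$, this gives $s_P[j]\ge d_jE_{QP}\ge u_f|b_f[j]|$.

If $Q=P$, it gives $s_P[j]\ge d_j$. By (2), (5) and (8),

$$u_f|b_f[j]|\le\frac{(1+\delta)\rho}{1-2n\delta}\,d_j\le(1+\varepsilon/2)\,d_j .$$

Thus $u_fb_f+(1+\varepsilon/2)s_P\ge0$. ∎

### 6.4 Correctness and Loss

The directions $s_P$ were built without the relative scales of the blocks. We must show that they nevertheless decompose $k$ exactly.

**Lemma 6** *The vectors $w_f$ form a basis of $\ker M$. In this basis, $k$ and all vectors $k_fb_f+(1+\varepsilon)k$, $f\in F$, have positive coordinates.*

*Proof* Let $P(f)$ be the block of $f$. We use coordinates with respect to the basis $(\tau_{P(g)}u_gb_g)_{g\in F}$. All norms are maximum norms or the induced matrix norms.

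Let $W$ be the matrix whose column $f$ contains the coordinates of $\tau_{P(f)}w_f$. By (7),

$$W_{gf}=\mathrm{Id}_{gf}+a_f\,\hat\Theta_{P(g)P(f)}.$$

Let $W_0$ be obtained by replacing $\hat\Theta$ with the identity, and put $\Delta=W-W_0$. Lemmas 4 and 5 give

$$\|\Delta\|\le n\cdot\tfrac32\cdot5n\delta\le8n^2\delta .$$

The matrix $W_0$ is block diagonal. Its block for $P$ is $\mathrm{Id}+\mathbf 1a^{\mathsf T}$, where $a=(a_f)_{f\in P\cap F}$. The inverse of this block is

$$\mathrm{Id}-\frac{\mathbf 1a^{\mathsf T}}{\lambda_P},\qquad\text{where }\ \lambda_P=1+\sum_{f\in P\cap F}a_f\le\frac{5n}2 .$$

Therefore $\|W_0^{-1}\|\le2$. Since $\|W_0^{-1}\Delta\|\le16n^2\delta<1/3$, the matrix $W$ is invertible and $\|W^{-1}\|\le3$. This proves the first claim.

Put $\xi_g=k_g/(\tau_{P(g)}u_g)$, which lies in $[1-\delta,1]$ by (5). Each vector in the second claim has coordinates $x=\operatorname{diag}(\xi)x_0$, where

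$$x_0=\mathbf 1\qquad\text{or}\qquad x_0=e_f+(1+\varepsilon)\mathbf 1$$

and $e_f$ is the unit vector at $f$. In the first case, entry $g$ of $W_0^{-1}x_0$ is $1/\lambda_{P(g)}$. In the second case it is at least $(1+\varepsilon-a_f)/\lambda_{P(g)}$. By Lemma 5, all these entries are at least $\varepsilon/(5n)$.

Finally, $\|x_0\|\le3$ and

$$W^{-1}x-W_0^{-1}x_0=W^{-1}\big(x-x_0-\Delta W_0^{-1}x_0\big).$$

The norm of this vector is at most $3(\delta+16n^2\delta)\cdot3\le153n^2\delta<\varepsilon/(5n)$. Hence $W^{-1}x>0$. ∎

*Proof of Theorem 1, parts 1 and 2* Part 1 follows from Lemmas 5 and 6.

For part 2, let $y$ satisfy $\bigwedge_fI_{w_f}$. The pivot rows of $L$ are independent, so we can choose $z$ such that $q=c-Lz-Sy$ vanishes at all pivots. For every kernel vector $w$ we have $w^{\mathsf T}q=w^{\mathsf T}(c-Sy)$. This is non-negative for each $w_f$. By Lemma 6,

$$0\le\big(k_fb_f+(1+\varepsilon)k\big)^{\mathsf T}q=k_fq_f+(1+\varepsilon)\sigma(y)\qquad(f\in F).$$

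Thus $(z,y)$ satisfies $A[p]$, where $p$ is $1+\varepsilon$ on $F$ and zero elsewhere. ∎

**Example 1** Return to Sec. 2, with $t>1/\delta$. The pivot is index $2$, and

$$b_1=(1,1,0,0),\qquad b_3=(0,1,1,0),\qquad b_4=(0,-1,0,1).$$

The blocks are $\{1\}$, $\{2,3\}$ and $\{4\}$, and all weights $u_f$ equal $1$. The only non-zero entries of $E$ are $E_{\{2,3\},\{1\}}=E_{\{2,3\},\{4\}}=1$. Hence $\Theta=\mathrm{Id}+2E$ and $s_{\{4\}}=b_4+2b_3=(0,1,2,1)$. The output is $b_1$, $b_3$ and $b_4+s_{\{4\}}=(0,0,2,2)$, which gives (1).

### 6.5 Number of Outputs and Complexity

*Proof of Theorem 1, part 3* Given $M$ and $\varepsilon$, the output is determined by $F$, the graph (3), and the integers $N_g$.

There are at most $m^n$ choices of $F$. Once $F$ is fixed, the graph is determined by which of the $rn$ linear forms

$$k\longmapsto|b_f[j]|\,k_f-\delta k_j$$

on $\ker M$ are non-negative. By Fact 1, there are at most $(rn+1)^n\le m^{2n}$ graphs. By Lemma 3, there are at most $(5/\delta^3)^n$ choices of the integers. The product of these bounds is at most $(2m/\delta)^{3n}=(2000\,mn^3/\varepsilon)^{3n}$.

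The entries of the $b_f$ are, up to sign, ratios of minors of $M$. Each $u_g$ is a product of fewer than $n$ factors of the form $N\delta^2|b_f[j]|/(2|b_{f'}[j]|)$, with an integer $N\le5/\delta^3$. The output is obtained from these numbers by a constant number of rounds of sums, products, quotients and maxima, and one matrix inversion. Its encoding length is therefore polynomial in that of $M$ and $\varepsilon$. ∎

*Proof of Theorem 1, part 4* Lemma 2 covers step 1. Forming and searching the graph takes $O(m^2)$ operations. Each ceiling in (4) is found by binary search in $O(\log(2n/\varepsilon))$ operations, by Lemma 3.

Computing $E$ takes $O(m^2)$ operations. A block without a pivot has a zero row in $E$, so $\mathrm{Id}-2E$ differs from the identity in at most $r$ rows. It can thus be inverted in $O((r+1)n^2)$ operations. Each $s_P$ costs $O((r+1)n)$ operations, and each $w_f$ costs $O(m)$. Since $r\le l$, steps 4 and 5 take $O(m^2l)$ operations in total.

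The entries arising in step 1 are, up to sign, ratios of minors of $M\operatorname{diag}(k)$. The later numbers have polynomial length by the argument for part 3. ∎

## 7 Lower Bounds

The following bounds apply to all conjunctions of at most $n$ linear inequalities, whether or not they come from a decomposition.

**Theorem 2**

*(a) For every $n\ge3$ there is a minimal conflict whose $A$-part has $2(n-1)$ inequalities, coefficients in $\{0,\pm1\}$ and nullity $n$, such that every interpolant that is a conjunction of at most $n$ inequalities has loss at least $n-2$.*

*(b) For all integers $d\ge1$ and $t\ge4$ there is a system $A$ with $m=dt$ inequalities and nullity $n=2d+1$, such that every procedure returning conjunctions of at most $n$ inequalities admits an interpolation sequence of length at least $t^d/n$.*

In (b), if $m\ge n^2$ then $t\ge2\sqrt m$, and the length is at least $\frac23m^{(n-1)/4}$. For fixed $\varepsilon$, the bound of Corollary 1(a) is thus optimal on this family up to the constant in the exponent.

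*Proof* In both constructions, the models of $\exists z.\,A$ form a cone $\Pi$ containing the origin. Suppose an inequality $\ell(y)\ge-\gamma$ or $\ell(y)>-\gamma$, with $\ell$ linear, holds on $\Pi$. Then $\ell\ge0$ on $\Pi$, and $\ell(y)\ge0$ implies the given inequality. We may therefore strengthen every conjunct to a homogeneous non-strict inequality that holds on $\Pi$.

(a) Put $d=n-1$. Let $y_0,\dots,y_d$ be shared and $z_1,\dots,z_{d-1}$ local, and write $z_0=0$ and $z_d=y_0$. Take

$$A:\quad z_{i-1}-z_i\pm y_i\le0\quad(i=1,\dots,d),\qquad\qquad B:\quad y_0\le-1 .$$

The $2d$ rows of $A$ are independent and $L$ has rank $d-1$, so the nullity is $n$. The Farkas coefficients are unique up to scaling, with $k=\mathbf 1$, so the conflict is minimal. Moreover,

$$\sigma(y)=2y_0,\qquad\Pi=\{y:|y_1|+\dots+|y_d|\le y_0\}.$$

Let $H=\{y:\ell_i(y)\ge0\text{ for all }i\}$ contain $\Pi$ and be defined by at most $n$ forms. Suppose all points of $H$ satisfy $\exists z.\,A[p]$, and put $\beta=\sum_jp_j$. By Lemma 1, a linear map $\Phi y=y+\sigma(y)y^\circ$ with $\sigma(y^\circ)=\beta$ sends $H$ into $\Pi$.

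Since $\det\Phi=1+\beta\ne0$ and $\Pi$ contains no line, $H$ contains no line. Hence there are exactly $n$ forms $\ell_i$, and they are independent. Their dual basis $h_1,\dots,h_n$ lies in $H$.

The map $J=\operatorname{diag}(1,-1,\dots,-1)$ preserves $\Pi$ and $\sigma$. So $J\Phi h_i\in\Pi\subseteq H$ for every $i$, and

$$0\le\sum_i\ell_i(J\Phi h_i)=\operatorname{tr}(J\Phi)=\operatorname{tr}J+\sigma(Jy^\circ)=2-n+\beta .$$

(b) Take the product of $d$ rational convex $t$-gons, each with the origin in its interior. This polytope in $\mathbb R^{2d}$ has $t^d$ vertices and $m$ facet inequalities $g_j^{\mathsf T}x\le1$. The linear map

$$(x_0,x)\longmapsto(x_0-g_j^{\mathsf T}x)_{j=1}^m$$

is injective. Its image $V$ has dimension $n$ and contains $\mathbf 1$. The cone $K=V\cap\mathbb R^m_{\ge0}$ is isomorphic to the cone over the polytope, so it has $t^d$ extreme rays.

Choose a rational $L$ with $\ker L^{\mathsf T}=V$, and let $A$ be $Lz+y\le0$. The cone $\Pi$ contains the negative unit vectors and the column space of $L$. Hence an inequality $w^{\mathsf T}y\le0$ holds on $\Pi$ only if $w\in K$.

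Suppose a sequence of length $i<t^d/n$ has been constructed. The strengthened conjuncts of its interpolants give fewer than $t^d$ vectors of $K$. They generate a closed cone $D$ that misses some extreme ray of $K$. Positive rational vectors of $V$ are dense in $K$, so one of them, say $k$, lies outside $D$.

By separation, there is a point $y$ with $k^{\mathsf T}y=1$ and $w^{\mathsf T}y\le0$ for all $w\in D$. This point satisfies all earlier interpolants. It also satisfies $B_{i+1}:=(k^{\mathsf T}y\ge1)$, which contradicts $A$. The sequence can therefore be extended. ∎

## 8 Conclusion

A Farkas interpolant can be decomposed into $n$ independent components so that the result has loss at most $(1+\varepsilon)n$ and belongs to a finite set determined by $A$, its local variables and $\varepsilon$. Among conjunctions of at most $n$ inequalities, the best possible worst-case loss lies between $n-2$ and $n+1$.

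These are worst-case guarantees: on a particular query, our interpolant need not imply that of [4]. Finite convergence concerns queries against a fixed $A$, the setting that arises in the analysis of PD-KIND [10,19]. It does not by itself make a model checker terminate on every system. We have not implemented the algorithm, and the constant in $\delta$ was chosen to simplify the proofs. Its practical effect remains to be evaluated.
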